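# A regularized approach to order-value optimization with doubly logarithmic evaluation complexity in the activity tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-value optimization problem asks to minimize the $p$th smallest of $m$ smooth functions. Álvarez and Birgin showed that $O(\delta^{-2}\epsilon^{-2})$ iterations suffice to make the $\delta$-active functions satisfy a multiplier rule with residual $\epsilon$. We reach the same condition with $O(\epsilon^{-2}+\log\log\delta^{-1})$ evaluations, assuming only Lipschitz gradients, a closed convex feasible set, and an objective that is bounded below. With Lipschitz derivatives of order $q$, the bound becomes $O(\epsilon^{-(q+1)/q})+\log_{q+1}\log\delta^{-1}$. For $p\ge2$, this is optimal, even among randomized methods, on unconstrained problems of unrestricted dimension. The method solves nonconvex subproblems globally. A second method, which solves only convex subproblems, needs $O(\epsilon^{-2}+\epsilon^{-1}\delta^{-1/2})$ first-order evaluations and $O(\epsilon^{-2}+\delta^{-1})$ subproblems.

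**Keywords:** Order-value optimization, regularization, evaluation complexity, Ekeland's principle, lower bounds.

**Mathematics Subject Classification:** 90C30, 90C26, 90C60, 65K05.

## 1 Introduction

The order-value function of order $p$ associated with $f_1,\dots,f_m$ assigns to $x$ the $p$th smallest of the numbers $f_1(x),\dots,f_m(x)$. When these numbers are fitting errors, minimizing it fits a model while ignoring $m-p$ outliers. When they are losses in different scenarios, it is a discrete value-at-risk. In general the function is nonsmooth, and for $p<m$ it can be nonconvex even if every $f_i$ is affine. See [16] for a survey.

The problem was formulated in [3], together with a Cauchy-type method. Stronger optimality conditions were derived in [4], a quasi-Newton method was given in [5], and strong NP-hardness over polytopes was established in [13]. In [2], Álvarez and Birgin defined an approximate optimality condition $C(\delta,\epsilon)$, where $\delta$ determines which functions count as active and $\epsilon$ bounds the residual of a multiplier rule. Their main result [2, Theorem 3.6] states that, under box constraints, a quadratically regularized method reaches this condition in $O(\delta^{-2}\epsilon^{-2})$ iterations, with $O(|\log\delta|)$ evaluations per iteration. The constant involves the dimension, a bound on the gradients, and a bound on the subproblem multipliers. We know of no better bound in the literature for general $p$.

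We improve that theorem as follows. Let the feasible set be closed and convex, let the $q$th derivatives of the $f_i$ be $L$-Lipschitz, and let $\Delta$ bound the initial optimality gap. Put $\tau=\epsilon^{(q+1)/q}L^{-1/q}$. The setting of [2] is $q=1$.

1. Algorithm 2.1, which minimizes nonconvex models globally, reaches $C(\delta,\epsilon)$ in
$$O(1+\Delta/\tau)+\log_{q+1}\log_2(2+\tau/\delta)$$
evaluations when its initial regularization parameter equals $L$. Theorem 3.1 gives the bound for any initial parameter, so $L$ need not be known. The bound does not depend on $m$, $p$, the dimension, or the size of gradients and multipliers.
2. With no further assumption, its iterates converge with R-order at least $q+1$ to a point that satisfies a strong form of $C(0,\epsilon)$ (Theorem 3.2).
3. If $p\ge2$ and $\Delta\ge\tau$, the bound is optimal on unconstrained problems of unrestricted dimension, up to a factor that depends only on $q$. The coefficient $1$ of the double logarithm is exact (Theorem 4.1 and Corollary 4.1).
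4. For $q=1$, Algorithm 2.2 uses only convex subproblems, as the method of [2] does. It needs $O(\epsilon^{-2}+\epsilon^{-1}\delta^{-1/2})$ evaluations and $O(\epsilon^{-2}+\delta^{-1})$ subproblems (Theorem 3.3).

For example, when $q=1$ and $\delta=\epsilon$, both methods lower the bound from $O(\epsilon^{-4}|\log\epsilon|)$ to $O(\epsilon^{-2})$ evaluations.

Our models place Taylor polynomials inside a nonsmooth outer function, which is standard in composite optimization [9, 15]. High-order regularization was analyzed in [7]. The composite bounds in [9] and [10] require a convex and a subadditive outer function, respectively, and for $p<m$ the $p$th smallest component of a vector is neither. For general Lipschitz functions accessed through gradients, the related notion of Goldstein stationarity has a cost that is polynomial in both tolerances [14].

The closest analysis to ours is that of Drusvyatskiy, Ioffe, and Lewis [11]. They use Ekeland's principle [12] to show that a short step to the global minimizer of a Taylor-like model certifies a nearly stationary point nearby. The faster rates they discuss rely on error bounds. Our new ingredient is to put Ekeland's nonsquared distance term in the model and to raise its weight slightly after each short step. This forces superlinear convergence without an error bound. Increasing a regularization parameter geometrically while recentering is a known device; see, for instance, [1].

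Section 2 states the problem and the two methods. Section 3 contains the optimality condition and the upper bounds. Section 4 proves the lower bounds, and Section 5 closes with some remarks.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the norm it induces on multilinear forms. The normal cone to $\Omega$ at $x$ is $N_\Omega(x)$, and $\partial$ is the subdifferential of convex analysis. *Convex weights* are nonnegative numbers whose sum is one.

## 2 Regularized methods

Fix $1\le p\le m$, and let $\mathcal J$ be the family of subsets of $\{1,\dots,m\}$ with $p$ elements. The $p$th smallest component of $a\in\mathbb R^m$ is

$$\omega(a)=\min_{J\in\mathcal J}\max_{i\in J}a_i. \tag{1}$$

It follows that

$$|\omega(a)-\omega(b)|\le\max_i|a_i-b_i|. \tag{2}$$

Let $\Omega\subseteq\mathbb R^n$ be nonempty, closed, and convex. Our problem is

$$\text{Minimize } f(x)\equiv\omega(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in\Omega. \tag{3}$$

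Fix an integer $q\ge1$. An *evaluation* is the computation, at one point, of all the $f_i$ and their derivatives up to order $q$. (The method of [2] uses only the gradients of the $\delta$-active functions, which in the worst case are all of them.) Define

$$T_i(y;x)=\sum_{\ell=0}^q\frac1{\ell!}\nabla^\ell f_i(x)[y-x]^\ell,\qquad M(y;x)=\omega\big(T_1(y;x),\dots,T_m(y;x)\big). \tag{4}$$

In the first method, $j_k$ counts the consecutive short steps that immediately precede iteration $k$.

**Algorithm 2.1.** The data are $\epsilon>0$, $\sigma_0>0$, and $x^0\in\Omega$. Set $\gamma=2^{q+2}$, $j_0=0$, and $k=0$.

**Step 1.** Set

$$\lambda_k=\frac\epsilon2\left(1-2^{-j_k-1}\right),\qquad r_k=2^{-9}\left(\frac{2^{-j_k}\epsilon}{\sigma_k}\right)^{1/q}, \tag{5}$$

and $R_k(y)=\lambda_k\|y-x^k\|+\sigma_k\|y-x^k\|^{q+1}$.

**Step 2.** Find a global solution $y^k$ of

$$\text{Minimize }\Psi_k(y)\equiv M(y;x^k)+R_k(y)\ \text{ subject to } y\in\Omega, \tag{6}$$

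evaluate at $y^k$, and set $s_k=\|y^k-x^k\|$.

**Step 3.** Test the inequality

$$f(y^k)\le f(x^k)-\lambda_ks_k. \tag{7}$$

- If (7) fails, the iteration is *rejected*. Set $(x^{k+1},\sigma_{k+1},j_{k+1})=(x^k,\gamma\sigma_k,0)$.
- If (7) holds and $s_k>r_k/2$, it is *long*. Set $(x^{k+1},\sigma_{k+1},j_{k+1})=(y^k,\sigma_k,0)$.
- If (7) holds and $s_k\le r_k/2$, it is *short*. Set $(x^{k+1},\sigma_{k+1},j_{k+1})=(y^k,\gamma\sigma_k,j_k+1)$.

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark.** The function $\Psi_k$ is continuous, and it is coercive because $|M(y;x^k)|=O(1+\|y\|^q)$. Hence (6) has a solution. Finding one requires no evaluations, but it may require much arithmetic; see Proposition 3.1. The tolerance $\delta$ is not an input, so a single run serves every $\delta$.

The second method takes $q=1$ and avoids global optimization. Between two evaluations, it alternates between sorting the linearized functions and solving a convex problem. This resembles the concentration steps used for trimmed least squares in [19].

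**Algorithm 2.2.** The data are $\delta>0$, $\epsilon>0$, $\sigma_0>0$, and $x^0\in\Omega$. Set $k=0$.

**Step 1.** Set $\eta_k=\epsilon^2/(8\sigma_k)$, $z^0=x^k$, and $t=0$.

**Step 2.** Let $J_t\in\mathcal J$ index $p$ smallest values among the $T_i(z^t;x^k)$, and let $z^{t+1}$ solve

$$\text{Minimize }\max_{i\in J_t}T_i(z;x^k)+\frac{\sigma_k}2\|z-x^k\|^2\ \text{ subject to } z\in\Omega. \tag{8}$$

**Step 3.** If at least one of

$$M(z^{t+1};x^k)\le f(x^k)-\eta_k, \tag{9}$$

$$\max_{i\in J_t}T_i(z^{t+1};x^k)\le M(z^{t+1};x^k)+\delta/2 \tag{10}$$

holds, set $y^k=z^{t+1}$. Otherwise, increase $t$ by one and return to Step 2.

**Step 4.** Evaluate at $y^k$, and stop if $y^k$ satisfies $C(\delta,\epsilon)$ (Definition 3.1 below).

**Step 5.** If $f(y^k)\le f(x^k)-\eta_k/2$, *accept* the point and set $(x^{k+1},\sigma_{k+1})=(y^k,\sigma_k)$. Otherwise, *reject* it and set $(x^{k+1},\sigma_{k+1})=(x^k,2\sigma_k)$. Increase $k$ by one and return to Step 1.

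**Remark.** Problem (8) and the test in Step 4 are convex problems. When $\Omega$ is a box, both can be written as convex quadratic programs.

## 3 Convergence and complexity

We first recall the optimality condition and show how a model minimizer certifies it. We then analyze the two algorithms in turn. For $\delta\ge0$, let $I(x,\delta)=\{i:|f_i(x)-f(x)|\le\delta\}$.

**Definition 3.1.** *A point $x\in\Omega$ satisfies $C(\delta,\epsilon)$ if there are convex weights $\mu_i$, $i\in I(x,\delta)$, and $\nu\in N_\Omega(x)$ such that*

$$\Big\|\sum_{i\in I(x,\delta)}\mu_i\nabla f_i(x)+\nu\Big\|\le\epsilon. \tag{11}$$

For a box, this is [2, Definition 3.3]. The condition becomes weaker when $\delta$ or $\epsilon$ increases. The next lemma is a standard multiplier rule.

**Lemma 3.1.** *Let $J\in\mathcal J$, let $\varphi_i$, $i\in J$, be continuously differentiable near $y\in\Omega$, and let $R:\mathbb R^n\to\mathbb R$ be convex. Suppose that $y$ is a local minimizer of $\max_{i\in J}\varphi_i+R$ on $\Omega$, and let $A\subseteq J$ be the set of indices that attain the maximum at $y$. Then there are convex weights $\mu_i$, $i\in A$, and vectors $v\in\partial R(y)$ and $\nu\in N_\Omega(y)$ such that*

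$$\sum_{i\in A}\mu_i\nabla\varphi_i(y)+v+\nu=0. \tag{12}$$

*Proof.* For $z\in\Omega$, the directional derivative of the objective at $y$ along $z-y$ is nonnegative. By convexity of $R$, it is at most
$$\max_{i\in A}\nabla\varphi_i(y)^T(z-y)+R(z)-R(y).$$
This finite convex function of $z$ vanishes at $y$, so $y$ minimizes it on $\Omega$. The subdifferential sum rule [18, Theorem 23.8] gives (12). □

**Assumption A1.** *Each $f_i$ is $q$ times continuously differentiable on an open set containing $\Omega$, and there is $L>0$ such that $\|\nabla^qf_i(x)-\nabla^qf_i(y)\|\le L\|x-y\|$ for all $i$ and all $x,y\in\Omega$.*

Taylor's formula gives remainder bounds with constants $L/(q+1)!$ for values and $L/q!$ for gradients. In particular, for $x,y\in\Omega$,

$$|f_i(y)-T_i(y;x)|\le\frac L2\|y-x\|^{q+1},\qquad\|\nabla f_i(y)-\nabla_yT_i(y;x)\|\le L\|y-x\|^q. \tag{13}$$

By (2), we also have

$$|f(y)-M(y;x)|\le\frac L2\|y-x\|^{q+1}. \tag{14}$$

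**Lemma 3.2.** *Let Assumption A1 hold. Let $x\in\Omega$ and $J\in\mathcal J$, let $R:\mathbb R^n\to\mathbb R$ be convex, and let $y$ minimize $\max_{i\in J}T_i(\cdot\,;x)+R$ on $\Omega$. Suppose that $\max_{i\in J}T_i(y;x)\le M(y;x)+\theta$ and that $\|v\|\le\kappa$ for all $v\in\partial R(y)$. Then $y$ satisfies $C(\theta+Ls^{q+1},\,\kappa+Ls^q)$, where $s=\|y-x\|$.*

*Proof.* Apply Lemma 3.1 with $\varphi_i=T_i(\cdot\,;x)$. For $i\in A$, the hypothesis and (1) give $0\le T_i(y;x)-M(y;x)\le\theta$. By (13) and (14), $|f_i(y)-f(y)|\le\theta+Ls^{q+1}$. By (12) and (13), $\|\sum_{i\in A}\mu_i\nabla f_i(y)+\nu\|\le\kappa+Ls^q$. □

The following two lemmas concern Algorithm 2.1. The first compares the trial point with an arbitrary feasible point.

**Lemma 3.3.** *Let Assumption A1 hold and suppose that $\sigma_k\ge L$. Then, for all $z\in\Omega$,*

$$f(y^k)+\lambda_ks_k+\frac{\sigma_k}2s_k^{q+1}\le f(z)+\lambda_k\|z-x^k\|+\frac{3\sigma_k}2\|z-x^k\|^{q+1}. \tag{15}$$

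*In particular, iteration $k$ is not rejected.*

*Proof.* By (14), the left side is at most $\Psi_k(y^k)$ and the right side is at least $\Psi_k(z)$. Global optimality of $y^k$ gives (15). Taking $z=x^k$ gives (7). □

The second lemma is the core of the analysis. It shows that, once $\sigma_k\ge L$, one short step forces all later steps to be short and to shrink superlinearly. Write $u_k=s_k/r_k$.

**Lemma 3.4.** *Let Assumption A1 hold. If iteration $k$ is short and $\sigma_k\ge L$, then iteration $k+1$ is short, and*

$$u_{k+1}\le u_k^{q+1},\qquad s_{k+1}\le s_k/32. \tag{16}$$

*Proof.* We have $x^{k+1}=y^k$, so $\|y^{k+1}-x^k\|\le s_k+s_{k+1}$. Apply (15) with $z=y^{k+1}$, cancel $\lambda_ks_k$, and drop a nonnegative term on the left. This gives
$$f(x^{k+1})\le f(y^{k+1})+\lambda_ks_{k+1}+\frac{3\sigma_k}2(s_k+s_{k+1})^{q+1}.$$
Next apply (15) at iteration $k+1$ with $z=x^{k+1}$. Since $\sigma_{k+1}=2^{q+2}\sigma_k$,
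$$f(y^{k+1})+\lambda_{k+1}s_{k+1}+2^{q+1}\sigma_ks_{k+1}^{q+1}\le f(x^{k+1}).$$
Add the two inequalities and use $\frac32(a+b)^{q+1}\le2^{q+1}(a^{q+1}+b^{q+1})$ for $a,b\ge0$. The function values and the terms in $s_{k+1}^{q+1}$ cancel, leaving

$$(\lambda_{k+1}-\lambda_k)\,s_{k+1}\le2^{q+1}\sigma_ks_k^{q+1}. \tag{17}$$

By (5), $\lambda_{k+1}-\lambda_k=2^{-j_k-3}\epsilon$ and $\sigma_ks_k^q=2^{-9q-j_k}\epsilon\,u_k^q$. Substituting in (17),
$$s_{k+1}\le2^{4-8q}u_k^qs_k\le u_k^qs_k/16.$$
As $u_k\le1/2$, we get $s_{k+1}\le s_k/32$. Moreover, $r_{k+1}=2^{-1-3/q}r_k\ge r_k/16$, so $u_{k+1}\le u_k^{q+1}\le1/2$. By Lemma 3.3, iteration $k+1$ is not rejected. It is therefore short. □

**Assumption A2.** *There is $\Delta<\infty$ such that $f(x^0)-f(x)\le\Delta$ for all $x\in\Omega$.*

To state the main result, define

$$\tau=\frac{\epsilon^{(q+1)/q}}{L^{1/q}},\qquad\Lambda=\log_{q+1}\log_2\left(2+\frac\tau\delta\right),\qquad\bar\sigma=\max\{\sigma_0,\gamma L\}. \tag{18}$$

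**Theorem 3.1.** *Let Assumptions A1 and A2 hold. Then Algorithm 2.1 has a first short iteration $K$ with $\sigma_K\ge L$. It satisfies $\sigma_K\le\bar\sigma$ and*

$$K\le2^{12}\,\frac{\bar\sigma^{1/q}\Delta}{\epsilon^{(q+1)/q}}+2\log_\gamma\frac{\bar\sigma}{\sigma_0}. \tag{19}$$

*For every $i\ge1$, the iterate $x^{K+i}$ satisfies $C\big(\tau\,2^{-(q+1)^i},\epsilon\big)$. Consequently, for every $\delta>0$, the algorithm finds a point satisfying $C(\delta,\epsilon)$ with at most*

$$2^{12}\,\frac{\bar\sigma^{1/q}\Delta}{\epsilon^{(q+1)/q}}+2\log_\gamma\frac{\bar\sigma}{\sigma_0}+\Lambda+2 \tag{20}$$

*evaluations.*

*Proof.* Put $K=\infty$ if there is no such iteration, and consider the iterations $k<K$. By Lemma 3.3 and the definition of $K$, those that are rejected or short have $\sigma_k<L$. These are exactly the iterations that multiply $\sigma_k$ by $\gamma$. Hence $\sigma_k\le\bar\sigma$ for all $k\le K$, and there are at most $\log_\gamma(\bar\sigma/\sigma_0)$ rejected or short iterations before $K$.

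A long iteration with $j_k\ge1$ immediately follows a short one. So there are also at most $\log_\gamma(\bar\sigma/\sigma_0)$ of these before $K$.

At a long iteration $k<K$ with $j_k=0$, (5) and (7) give
$$f(x^k)-f(x^{k+1})\ge\frac\epsilon4\cdot\frac{r_k}2\ge2^{-12}\epsilon^{(q+1)/q}\bar\sigma^{-1/q}.$$
The sequence $f(x^k)$ is nonincreasing and its total decrease is at most $\Delta$. Adding the three counts shows that $K$ is finite and satisfies (19).

By Lemma 3.4 and induction, every iteration $k\ge K$ is short and has $\sigma_k\ge L$, and

$$u_{K+i}\le2^{-(q+1)^i}\quad\text{for all } i\ge0. \tag{21}$$

Fix $k\ge K$ and choose $J\in\mathcal J$ with $\max_{i\in J}T_i(y^k;x^k)=M(y^k;x^k)$. By (1), the function $\max_{i\in J}T_i(\cdot\,;x^k)+R_k$ majorizes $\Psi_k$. It equals $\Psi_k$ at $y^k$, so $y^k$ minimizes it on $\Omega$. Thus Lemma 3.2 applies with $\theta=0$ and $\kappa=\lambda_k+(q+1)\sigma_ks_k^q$. Since the iteration is short, $\sigma_ks_k^q\le2^{-10q}\epsilon$, and so
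$$\kappa+Ls_k^q\le\frac\epsilon2+(q+2)2^{-10q}\epsilon\le\epsilon.$$
Also, $r_k\le(\epsilon/L)^{1/q}$ gives $Ls_k^{q+1}\le\tau u_k^{q+1}$. Therefore $x^{k+1}=y^k$ satisfies $C(\tau u_k^{q+1},\epsilon)$. Taking $k=K+i-1$ and using (21) proves the assertion about $x^{K+i}$.

Finally, $i=\lceil\Lambda\rceil\ge1$ gives $\tau2^{-(q+1)^i}\le\delta$. Reaching $x^{K+i}$ takes at most $K+i+1$ evaluations, which proves (20). □

Condition $C(\delta,\epsilon)$ is weak. For example, $\min\{x,-x\}$ satisfies $C(0,0)$ at its maximizer. The next theorem shows that Algorithm 2.1 converges to a point with a stronger property: throughout a ball of explicit radius, $f$ cannot be decreased at a rate greater than $\epsilon$.

**Theorem 3.2.** *Let Assumptions A1 and A2 hold, and let $K$ be as in Theorem 3.1. The iterates of Algorithm 2.1 converge to a point $x^*\in\Omega$, with*

$$\|x^{K+i}-x^*\|\le(\epsilon/L)^{1/q}\,2^{-(q+1)^i}\quad\text{for all } i\ge0. \tag{22}$$

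*The limit satisfies*

$$f(z)\ge f(x^*)-\epsilon\|z-x^*\|\quad\text{for all } z\in\Omega\text{ with }\|z-x^*\|\le\tfrac18(\epsilon/\bar\sigma)^{1/q}. \tag{23}$$

*Moreover, for every $J\in\mathcal J$ with $\max_{i\in J}f_i(x^*)=f(x^*)$, condition $C(0,\epsilon)$ holds at $x^*$ with weights supported in $J$.*

*Proof.* By (16), the sequence converges to some $x^*\in\Omega$, and
$$\|x^k-x^*\|\le2s_k=2u_kr_k\le r_k\quad\text{for } k\ge K.$$
Together with (21) and $2r_k\le(\epsilon/L)^{1/q}$, this gives (22).

For $k\ge K$, let $\rho_k=\frac18(\epsilon/\sigma_k)^{1/q}$. These numbers decrease to zero, and $\rho_{k+1}=2^{-1-2/q}\rho_k\ge\rho_k/8$. Hence $r_k\le\rho_k/64\le\rho_{k+1}/8$.

Take $z\ne x^*$ as in (23) and put $t=\|z-x^*\|$. Since $t\le\rho_K$, there is $k\ge K$ with $\rho_{k+1}<t\le\rho_k$. For this $k$,
$$\|z-x^k\|\le t+r_k\le\frac98t\le\frac9{64}\left(\frac\epsilon{\sigma_k}\right)^{1/q}.$$
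By monotonicity and continuity, $f(x^*)\le f(y^k)$. Therefore (15) yields
$$f(x^*)-f(z)\le\|z-x^k\|\left(\lambda_k+\frac{3\sigma_k}2\|z-x^k\|^q\right)\le\frac98t\left(\frac12+\frac{27}{128}\right)\epsilon\le\epsilon t,$$
which is (23).

For $J$ as in the statement, (1) and (23) show that $x^*$ is a local minimizer of $\max_{i\in J}f_i+\epsilon\|\cdot-x^*\|$ on $\Omega$. Lemma 3.1 completes the proof. □

We next bound the work in (6) for first-order models. The reduction to small subsets is the one used for exact least median of squares regression [20].

**Proposition 3.1.** *Let $q=1$. For a nonempty $B\subseteq\{1,\dots,m\}$, let $y_B$ be the minimizer on $\Omega$ of the strongly convex function $\max_{i\in B}T_i(\cdot\,;x^k)+R_k$. Each of the families $\{y_B:|B|=p\}$ and $\{y_B:|B|\le n+1\}$ contains a global solution of (6).*

*Proof.* For the first family, use (1) and exchange the two minimizations. For the second, let $y$ solve (6). As in the proof of Theorem 3.1, $y=y_J$ for some $J\in\mathcal J$, so (12) holds with $\varphi_i=T_i(\cdot\,;x^k)$ and $R=R_k$. By Carathéodory's theorem, the weights can be supported on a set $B\subseteq A$ with $|B|\le n+1$. Then (12) is a sufficient optimality condition for the convex problem that defines $y_B$. Hence $y=y_B$. □

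Thus, for $q=1$, an iteration reduces to polynomially many convex problems if any one of $n$, $p$, or $m-p$ is fixed. For Algorithm 2.2, the number of convex problems does not depend on these quantities at all.

**Theorem 3.3.** *Let Assumption A1 hold with $q=1$, and let Assumption A2 hold. Put $\hat\sigma=\max\{\sigma_0,\,4L,\,\epsilon\sqrt{2L/\delta}\}$. Algorithm 2.2 stops at a point satisfying $C(\delta,\epsilon)$ after*

$$N\le\frac{16\hat\sigma\Delta}{\epsilon^2}+\log_2\frac{\hat\sigma}{\sigma_0}+1 \tag{24}$$

*iterations. It uses at most $N+1$ evaluations, and it solves at most*

$$N+\frac1\delta\left(4\Delta+\frac{\epsilon^2}{2\sigma_0}\right) \tag{25}$$

*subproblems (8).*

*Proof.* Fix $k$ and let $Q(z)=M(z;x^k)+\frac{\sigma_k}2\|z-x^k\|^2$, so that $Q(z^0)=f(x^k)$. By (1), (8), and the choice of $J_t$,
$$Q(z^{t+1})\le\max_{i\in J_t}T_i(z^{t+1};x^k)+\frac{\sigma_k}2\|z^{t+1}-x^k\|^2\le Q(z^t).$$
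If (10) fails, the first inequality has slack greater than $\delta/2$. So, if both tests fail in the first $t\ge1$ passes through Step 3, then
$$f(x^k)-\eta_k<M(z^t;x^k)\le Q(z^t)<f(x^k)-t\delta/2.$$
Hence iteration $k$ solves at most $1+2\eta_k/\delta$ subproblems.

Put $s=\|y^k-x^k\|$ and $D=f(x^k)-M(y^k;x^k)$. Since $Q(y^k)\le f(x^k)$, we have $D\ge\sigma_ks^2/2$. We claim that there is no rejection when

$$\sigma_k\ge\max\left\{2L,\ \epsilon\sqrt{L/(2\delta)}\right\}. \tag{26}$$

Suppose first that $D\ge\eta_k$. By (26), $Ls^2/2\le D/2$. Then (14) gives $f(y^k)\le f(x^k)-D/2$, so the algorithm stops or accepts $y^k$.

Suppose now that $D<\eta_k$. Then $\sigma_ks<\epsilon/2$. Also, (9) fails, so (10) holds. Apply Lemma 3.2 with $\theta=\delta/2$ and $\kappa=\sigma_ks$. By (26),
$$Ls^2\le\frac{L\epsilon^2}{4\sigma_k^2}\le\frac\delta2\qquad\text{and}\qquad(\sigma_k+L)s\le\frac{3\epsilon}4.$$
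Thus $y^k$ satisfies $C(\delta,\epsilon)$ and the algorithm stops. This proves the claim.

It follows that $\sigma_k\le\hat\sigma$ for all $k$ and that there are at most $\log_2(\hat\sigma/\sigma_0)$ rejections. By Assumption A2, the sum of $\eta_k$ over the accepted iterations is at most $2\Delta$. Since $\eta_k\ge\epsilon^2/(8\hat\sigma)$, we obtain (24).

The rejected iterations and the last iteration use distinct values among $\sigma_0,2\sigma_0,4\sigma_0,\dots$. Their $\eta_k$ therefore sum to at most $\epsilon^2/(4\sigma_0)$. Summing $1+2\eta_k/\delta$ over all iterations gives (25). □

For fixed $L$, $\Delta$, and $\sigma_0$, and for $\delta,\epsilon\le1$, bound (24) is $O(\epsilon^{-2}+\epsilon^{-1}\delta^{-1/2})$. Since $2\epsilon^{-1}\delta^{-1/2}\le\epsilon^{-2}+\delta^{-1}$, bound (25) is $O(\epsilon^{-2}+\delta^{-1})$.

## 4 Lower bounds

We now show that both accuracy-dependent terms in (20) are necessary. Fix $q$, $m$, $p$, $L$, and $\Delta$. Consider all problems (3) with $\Omega=\mathbb R^n$, $n$ arbitrary, and $x^0=0$ that satisfy Assumptions A1 and A2. A method may use these parameters, the tolerances, and random bits, but it learns about the $f_i$ only through evaluations.

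Let $\mathcal N(\delta,\epsilon)$ be the least $N$ for which some method has the following property: on every such problem, with probability at least $1/2$, one of its first $N$ evaluation points satisfies $C(\delta,\epsilon)$. Allowing the method to return an unevaluated point changes this number by at most one.

The proof below hides a root in nested intervals, in the tradition of [17]. A doubly logarithmic lower bound for second-order methods in smooth strongly convex minimization appears in [6].

**Theorem 4.1.** *Let $2\le p\le m$, $\delta,\epsilon>0$, and $\Delta\ge\tau$. There is a constant $c_q$, depending only on $q$, such that $\mathcal N(\delta,\epsilon)\ge\Lambda-c_q$. This holds even if only problems with $n=1$ are admitted.*

*Proof.* Replacing $f_i(x)$ by $\tau^{-1}f_i((\epsilon/L)^{1/q}x)$ changes $(L,\epsilon,\delta,\Delta)$ into $(1,1,\delta/\tau,\Delta/\tau)$. We may thus assume that $L=\epsilon=\tau=1$ and $\Delta\ge1$.

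*Construction.* Fix $\phi\in C^\infty(\mathbb R)$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $b=\max\{1,\sup|\phi'|,\sup|\phi^{(q+1)}|\}$. Set $w_0=1/4$ and, for $j\ge0$,
$$d_j=2^{j+3},\qquad a_j=w_j^{q+1}/b,\qquad w_{j+1}=a_j/(8d_j).$$
Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j$ uniform on $\{1/d_j,2/d_j,\dots,1\}$. Starting from $z_0=0$ and $g_0(x)=3x$, define
$$z_{j+1}=z_j+\frac{\xi_ja_j}3,\qquad g_{j+1}(x)=g_j(x)-\xi_ja_j\,\phi\!\left(\frac{x-z_j}{w_j}\right).$$
Let $B_j=[z_j-w_j,z_j+w_j]$ and $P_j=[z_j-w_j/2,z_j+w_j/2]$. Since $a_j/3+w_{j+1}\le a_j/2\le w_j/2$, we have $B_{j+1}\subseteq P_j$. By induction, $g_j(x)=3(x-z_j)$ on $B_j$.

Fix $N\ge1$ and let $g=g_N$. Then $g(z_N)=0$, and

$$g=g_j\ \text{ on the open set }\mathbb R\setminus B_j,\qquad j=0,\dots,N. \tag{27}$$

The derivatives of positive order of $g_{j+1}-g_j$ vanish outside $B_j\setminus P_j$, and these sets are pairwise disjoint. By the choice of $a_j$, it follows that $|g'-3|\le1$ and $|g^{(q+1)}|\le1$. As $|z_N|\le1/4$,
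$$2|x-z_N|\le|g(x)|\le4|x|+1.$$

Take $f_1=g$, $f_2=-g$, $f_i\equiv-2$ for $3\le i\le p$, and $f_i(x)=x^2/2+11$ for $i>p$. Because $x^2/2+11>|g(x)|+1$, we have $f=|g|$. Assumptions A1 and A2 hold with $L=1$ and any $\Delta\ge1$.

Suppose that $\delta\le w_N$. If $x\notin B_N$, then $|g(x)|>\delta$, so $I(x,\delta)$ is $\{1\}$ or $\{2\}$. Since $|g'(x)|\ge2$, condition $C(\delta,1)$ fails at $x$. A successful method must therefore evaluate at a point of $B_N$.

*Probability of reaching $B_N$.* Consider an auxiliary run of the method in which the $j$th evaluation, at a point $\tilde x_j$, is answered with $g_j$ in place of $g$, for $j=1,\dots,N$. Both $\tilde x_j$ and $z_{j-1}$ are determined by the method's random bits and by $\xi_0,\dots,\xi_{j-2}$. Conditionally on these, $B_j$ is uniformly distributed over $d_{j-1}$ intervals. The intervals are disjoint, because consecutive centers are at distance $a_{j-1}/(3d_{j-1})>2w_j$. Hence
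$$\Pr\left(\tilde x_j\in B_j\text{ for some } j\le N\right)\le\sum_{j\ge0}\frac1{d_j}=\frac14.$$
Outside this event, (27) and induction show that the true run coincides with the auxiliary run, and none of its first $N$ points lies in $B_N$. So, for some fixed value of $(\xi_0,\dots,\xi_{N-1})$, the method succeeds within $N$ evaluations with probability at most $1/4$. We conclude that $\delta\le w_N$ implies $\mathcal N(\delta,1)>N$.

*Size of $w_N$.* The numbers $\beta_j=\log_2(1/w_j)$ satisfy $\beta_0=2$ and $\beta_{j+1}=(q+1)\beta_j+j+6+\log_2b$. Thus
$$\frac{\beta_N}{(q+1)^N}\le2+\sum_{j\ge0}\frac{j+6+\log_2b}{2^{j+1}}=9+\log_2b\equiv c.$$
Now take $N=\mathcal N(\delta,1)\ge1$, which is finite by Theorem 3.1. We must have $\delta>w_N$, and so $\log_2(1/\delta)<c(q+1)^N$. Therefore
$$\log_2(2+1/\delta)\le2+c(q+1)^N\le(c+1)(q+1)^N.$$
The theorem follows with $c_q=\log_{q+1}(c+1)$. □

For the other term we use a result of Carmon, Duchi, Hinder, and Sidford [8, Theorem 2]. It provides $c_q'>0$, depending only on $q$, with the following property. Consider the $C^\infty$ functions $h:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, that have $L$-Lipschitz $q$th derivative and satisfy $h(0)-\inf h\le\Delta$. In the worst case over this class, any randomized method needs at least $c_q'\Delta L^{1/q}\epsilon^{-(q+1)/q}$ evaluations to reach $\|\nabla h\|\le\epsilon$ with probability at least $1/2$.

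**Corollary 4.1.** *Let $2\le p\le m$, $\delta,\epsilon>0$, and $\Delta\ge\tau$. Then*

$$\max\left\{c_q'\frac\Delta\tau,\ \Lambda-c_q\right\}\le\mathcal N(\delta,\epsilon)\le2^{15}\frac\Delta\tau+\Lambda+4. \tag{28}$$

*Hence $\mathcal N(\delta,\epsilon)=\Theta(\Delta/\tau+\Lambda)$, with constants that depend only on $q$. In particular, for $q=1$,*
$$\mathcal N(\delta,\epsilon)=\Theta\left(\frac{L\Delta}{\epsilon^2}+\log_2\log_2\Big(2+\frac{\epsilon^2}{L\delta}\Big)\right).$$
*If $\delta\to0$ with the other parameters fixed, then $\mathcal N(\delta,\epsilon)=\log_{q+1}\log(1/\delta)+O(1)$.*

*Proof.* When $f_1=\dots=f_m=h$, condition $C(\delta,\epsilon)$ reads $\|\nabla h(x)\|\le\epsilon$. The cited result and Theorem 4.1 therefore give the lower bound. The upper bound is (20) with $\sigma_0=L$, since $\gamma^{1/q}\le8$. The remaining assertions follow from (28) and $\Delta/\tau\ge1$. □

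The hypothesis $p\ge2$ cannot be dropped. If $p=q=1$ and $\Omega=\mathbb R^n$, a gradient step with stepsize $1/L$ on any active function lowers $f$ by at least $\epsilon^2/(2L)$, unless $C(0,\epsilon)$ already holds. The cost is then independent of $\delta$.

## 5 Final remarks

The activity tolerance $\delta$ enters the bound of [2] through a factor $\delta^{-2}$. We have shown that its true worst-case cost in evaluations, for $p\ge2$, is an additive double logarithm. The proofs of (19), (22), and (23) use no property of $\omega$ other than (2). After rescaling, they apply to any globally Lipschitz outer function, including the sums of ordered values studied in [16].

The optimal count is obtained with global solutions of (6). For $q=1$ and $\sigma_0=L$, Theorem 3.3 attains the optimal order with convex subproblems alone whenever $\delta\ge\epsilon^2/L$. For much smaller $\delta$ and unrestricted $n$, $m$, and $p$, we do not know whether it can be attained with polynomial work per iteration. The constants were chosen to keep the proofs short, and neither method has been tested numerically.
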